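# Compressed Learning Beyond the Square Root: Optimal Dependence on the Restricted Isometry Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

Calderbank, Jafarpour and Schapire proved that an SVM trained on $(2k,\epsilon)$-RIP measurements of $k$-sparse data loses $O(\sqrt\epsilon)$ in hinge loss against a bounded linear classifier in the data domain, even when the sparsity basis is unknown. In this paper we reduce the loss from $\sqrt\epsilon$ to $\epsilon$, under the same hypothesis on the matrix. Our learner is a nonlinear soft margin classifier that sees only the compressed sample, and its sample size depends on neither the data dimension nor the number of measurements. We show that linear classifiers cannot beat $\sqrt\epsilon$, and that no learner with a dimension-free sample size can beat $\epsilon$. For $k\ge 64/\epsilon$ we determine the optimal rate at every sample size $M$: up to a factor $O(\log(1/\epsilon))$, it is
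$$\frac1{\sqrt M}+\min\Big\{\sqrt\epsilon,\ \epsilon+\sqrt{k/M}\Big\}.$$
Finally, for the linear SVM itself, we reduce the number of measurements needed for excess loss $\eta$ from order $\eta^{-4}$ to order $\eta^{-2}$, and prove a matching lower bound.

## 1 Introduction

Compressed sensing acquires a sparse signal through a small number of linear measurements. When the purpose is to classify the signal, it is natural to train the classifier on the measurements themselves. If the basis in which the signals are sparse is unknown, this is also necessary, since the usual recovery algorithms need that basis. The question is how much accuracy is lost.

Calderbank, Jafarpour and Schapire [1] answered it for matrices with the restricted isometry property (RIP) of order $2k$ and distortion $\epsilon$. Normalize the $k$-sparse data to lie in the unit ball. Their main theorem says that the soft margin SVM $\hat z$, trained on $M$ compressed examples, has true hinge loss
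$$H(\hat z)\le H(w_0)+O\Big(\|w_0\|\sqrt{\epsilon+\log(1/\delta)/M}\Big)\tag{1}$$
with probability $1-2\delta$, where $w_0$ is a linear classifier in the data domain. One matrix serves every distribution, the learner does not use the basis, and no dimension appears in the bound. However, the term $\|w_0\|\sqrt\epsilon$ remains no matter how many examples are collected.

In this paper we keep these three properties and replace $\sqrt\epsilon$ by $\epsilon$. For separable data, the margin that suffices for learning falls from order $\sqrt\epsilon$ to order $\epsilon$. We also find how many examples this takes. No learner improves on (1) before $M$ reaches order $k/\epsilon$, and ours improves on it from that point on, up to logarithmic factors.

The later results for general RIP matrices that we know of retain the square root. Arora, Khodak, Saunshi and Vodrahalli [2] extended (1) to convex Lipschitz losses. McVay, Liu and Narayanan [3] proved that linear separability survives when $\epsilon$ is below the squared margin. A different line of work draws a random projection independently of the distribution [4, 5, 6]. It needs no sparsity, but its guarantees are for a given distribution and do not apply to an arbitrary fixed RIP matrix. Garg, Kleinberg and Peng [7] study the limits of reading individual sparse coordinates linearly from measurements.

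Our classifier thresholds inner products with learned directions, as in Fawzi, Davies and Frossard [8]. Mehta and Gray [9] gave generalization bounds for the related problem of predictive sparse coding. The closest statistical results are those of Awasthi, Dikkala, Kamath and Meka [10] and of Li, Sha, Jiang, Gao and Han [11]. They show that a network generalizes better when each input activates few units, and [11] obtains a Rademacher bound $\tilde O(\sqrt{sk/M})$ for $s$ units of which $k$ are active. We use the same principle, with two differences. First, the set of possible measurements is unknown to our learner, so it can check sparse activation only on the sample. Second, we have a bound on the Euclidean norm of the output weights and none on their number. We therefore prove the estimate that we need directly.

Our result on the number of measurements is closest to the work of Bangachev, Bresler, Kogan and Polyanskiy [12]. They combine Maurey's sampling argument with convex duality to preserve margins of finite sets in optimal dimension. We apply these two tools to the hinge loss of non-separable sparse data.

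Section 2 fixes notation and defines the learner. Section 3 states the main theorem. Section 4 shows how restricted isometry lets a network imitate any linear classifier, and Section 5 proves the main theorem. Section 6 proves the lower bound for unknown bases. Section 7 treats the linear SVM, and Section 8 concludes.

## 2 Notations

A signal has the form $\Psi x$, where $\Psi$ is an unknown orthogonal $n\times n$ matrix and $x$ belongs to
$$\mathcal X=\{x\in\mathbb R^n:\ \|x\|_0\le k,\ \|x\|\le1\}.$$
Unmarked norms are Euclidean. Data of radius $R$ reduce to this case after replacing $\|w_0\|$ by $R\|w_0\|$. An $m\times n$ sensing matrix $A$ produces the measurement $b=\Phi x$, where $\Phi=A\Psi$. A linear classifier of $\Psi x$ is a linear classifier of $x$ with the same norm, so we regard $\mathcal X$ as the data domain.

The matrix $\Phi$ is *$(s,\epsilon)$-RIP* if every $s$-sparse $x$ satisfies
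$$(1-\epsilon)\|x\|^2\le\|\Phi x\|^2\le(1+\epsilon)\|x\|^2.$$
Equivalently, all principal submatrices of $\Phi^\top\Phi-\mathrm{Id}$ of order at most $s$ have operator norm at most $\epsilon$. We assume $0<\epsilon\le1/2$ throughout. Measurements and columns of $\Phi$ then have norm at most $\sqrt2$.

Let $\mathcal D$ be a distribution on $\mathcal X\times\{-1,1\}$. The learner receives $S=((b_i,y_i))_{i\le M}$, where $b_i=\Phi x_i$ and the pairs $(x_i,y_i)$ are i.i.d. from $\mathcal D$. With $h(t)=\max\{0,1-t\}$, the true hinge losses in the two domains are
$$H(w)=\mathbf E\,h(y\langle w,x\rangle),\qquad H(f)=\mathbf E\,h(yf(\Phi x)).$$
Their sample averages are denoted $\hat H_S$. A vector $z\in\mathbb R^m$ is identified with the function $\langle z,\cdot\rangle$. The letter $K$ denotes an absolute constant that may change from line to line, and logarithms are natural. We put
$$\gamma=\sqrt{k/M},\qquad\Lambda=\log(e+M/k).$$

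### 2.1 Soft Margin Networks

Let $\tau$ be the odd function that, on $[0,\infty)$, vanishes outside $[1/2,2]$, has $\tau(1)=1$, and is linear on $[1/2,1]$ and on $[1,2]$. It is $2$-Lipschitz. A *scale* is a number $\rho\in\{2,1,\frac12,\frac14,\dots\}$. A *unit* is a function
$$g_{a,\rho}(b)=\rho\,\tau(\langle a,b\rangle/\rho),\qquad a\in\mathbb R^m,\quad\|a\|\le\sqrt2.$$
A *network* is a finite combination $f=\sum_jv_jg_{a_j,\rho_j}$.

We charge each unit according to the number of training examples that come near its support. Define
$$\lambda_\rho=\log(e+M\rho^2),\qquad d_\rho=\lambda_\rho/\rho^2,\qquad \nu_S(a,\rho)=\#\{i:\ \rho/4<|\langle a,b_i\rangle|<4\rho\}.$$
The *costs* of a unit and of a network are
$$c_S(a,\rho)=\sqrt{\lambda_\rho\big(\nu_S(a,\rho)+d_\rho\big)},\qquad c_S(f)=\sum_j|v_j|\,c_S(a_j,\rho_j).$$

The learner has a norm parameter $B\ge1$. It chooses a network $\tilde f$ that solves
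$$\text{minimize }\hat H_S(f)\quad\text{such that}\quad c_S(f)\le 2K_0B\Lambda\sqrt{kM}\tag{2}$$
to within $1/M$, where $K_0$ is the absolute constant of Theorem 4.2. It outputs $\hat f=[\tilde f]$, where $[\,\cdot\,]$ clips values to $[-1,1]$. Clipping preserves signs and does not increase the hinge loss. We call $\hat f$ the *soft margin network*. Its definition does not involve $A$, $\Psi$, $n$ or $\epsilon$.

## 3 Compressed Learning with Linear Distortion

The following theorem is our main result. Its proof, in Section 5, passes through an intermediate network built from the columns of $\Phi$. The learner cannot construct this network. We only need it to be feasible for (2) and to predict almost the same values as $w_0$.

**Theorem 3.1 (Compressed Learning with Linear Distortion).** *Let $\Phi$ be $(2k,\epsilon)$-RIP, let $\mathcal D$ be any distribution on $\mathcal X\times\{-1,1\}$, and let $\|w_0\|\le B$, where $B\ge1$. With probability at least $1-\delta$, the soft margin network satisfies*
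$$H(\hat f)\le H(w_0)+7B\epsilon+KB\log\Big(e+\frac Mk\Big)\sqrt{\frac{k\log(e/\delta)}M}.\tag{3}$$
*If $B\epsilon\le1/28$, the term $7B\epsilon$ may be replaced by $14B\epsilon\,H(w_0)$.*

At fixed confidence, the excess loss is $O(B\epsilon)$ once $M\ge k\epsilon^{-2}\log^2(1/\epsilon)$. If the data are separable with margin at least $28\epsilon$, the loss tends to zero at a dimension-free rate.

A nonlinear classifier is necessary for this improvement.

**Proposition 3.2.** *Let $q=\lceil2/\epsilon\rceil$. There are a $(2k,\epsilon)$-RIP matrix and a distribution for which every linear classifier $z$ in the measurement domain has $H(z)\ge1$, while for each $B\le\sqrt q$ some $w_0$ of norm $B$ has $H(w_0)=1-B/\sqrt q$.*

**Proof:** Let $x_1,\dots,x_q\in\mathbb R^{qk}$ be the normalized indicators of disjoint blocks of size $k$. Put $u=q^{-1/2}\sum_ix_i$ and $\Phi=\mathrm{Id}-uu^\top$. A $2k$-sparse $x$ has $\langle u,x\rangle^2\le(2/q)\|x\|^2$, so $\Phi$ is $(2k,\epsilon)$-RIP. Let $\mathcal D$ be uniform on the pairs $(yx_i,y)$. Then $\mathbf E\,y\Phi x=0$, so $H(z)\ge1-\mathbf E\,y\langle z,\Phi x\rangle=1$. Take $w_0=Bu$. ∎

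Theorem 3.1 and the bound (1) together give nearly the whole learning curve. Define
$$\Gamma(k,\epsilon,M)=\frac1{\sqrt M}+\min\Big\{\sqrt\epsilon,\ \epsilon+\sqrt{k/M}\Big\}.$$
If $M/k\le\epsilon^{-3}$ then $\Lambda\le K\log(1/\epsilon)$, and otherwise $\Lambda\gamma\le K\epsilon$. Hence, at fixed confidence, the better of the two bounds is $O(B\Gamma\log(1/\epsilon))$. The logarithm is absent unless $k/\epsilon\le M\le k\epsilon^{-2}\log^2(1/\epsilon)$. Section 6 shows that, for $k\ge64/\epsilon$, no learner can make the coefficient of $B$ smaller than a constant times $\Gamma$. There are four regimes.

| Sample size | Order of $\Gamma$ | Learner |
|---|---|---|
| $M\le1/\epsilon$ | $1/\sqrt M$ | linear SVM |
| $1/\epsilon\le M\le k/\epsilon$ | $\sqrt\epsilon$ | linear SVM |
| $k/\epsilon\le M\le k/\epsilon^2$ | $\sqrt{k/M}$ | soft margin network |
| $M\ge k/\epsilon^2$ | $\epsilon$ | soft margin network |

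Theorem 3.1 is a statistical guarantee. Program (2) is convex in the coefficients, but it ranges over infinitely many units, and we do not claim that it can be solved in polynomial time.

## 4 Restricted Isometry and Thresholded Correlations

In this section $\Phi$ is $(2k,\epsilon)$-RIP, with columns $a_1,\dots,a_n$. We begin with the standard estimate behind thresholding algorithms in compressed sensing [13].

**Lemma 4.1.** *Let $x\in\mathcal X$, let $\xi=\Phi^\top\Phi x$, and let*
$$I(x)=\operatorname{supp}x\cup\{j:|\xi_j|>\epsilon/\sqrt k\}.$$
*Then $|I(x)|\le2k$, $\|(\xi-x)_{I(x)}\|\le\epsilon$ and $\|\xi_{I(x)}\|\le2$.*

**Proof:** If $I\supseteq\operatorname{supp}x$ and $|I|\le2k$, then $(\xi-x)_I=(\Phi_I^\top\Phi_I-\mathrm{Id})x_I$ has norm at most $\epsilon$. If $k$ indices outside the support had $|\xi_j|>\epsilon/\sqrt k$, adding them to the support would contradict this. So $|I(x)|\le2k$, and the other two claims follow. ∎

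We now threshold each correlation $\xi_j=\langle a_j,\Phi x\rangle$ at a level that depends on the weight $w_j$. Small weights receive high thresholds, which keeps their units cheap.

**Theorem 4.2.** *There is an absolute constant $K_0$ with the following property. If $M\ge k$ and $\|w\|\le1$, there is a network $f_w$ such that*
$$|f_w(\Phi x)-\langle w,x\rangle|\le7\epsilon+5\gamma\quad\text{for all }x\in\mathcal X,\tag{4}$$
*and $c_S(f_w)\le K_0\Lambda\sqrt{kM}$ for every compressed sample $S$ of size $M$.*

**Proof:** For a scale $r$, let $\theta_r(t)=\sum_{\rho\ge r}\rho\,\tau(t/\rho)$, where the sum runs over scales. This function is odd. It equals $0$ on $[0,r/2]$, equals $2t-r$ on $[r/2,r]$, and equals $t$ on $[r,2]$. In particular, $|\theta_r(t)-t|\le r/2$ for $|t|\le2$.

Let $J=\{j:|w_j|>1/\sqrt M\}$. For $j\in J$, let $r_j$ be the smallest scale that is at least
$$\max\Big\{\frac{4\epsilon}{\sqrt k},\ \frac1{\sqrt M},\ \frac1{\sqrt{kM}\,|w_j|}\Big\}.$$
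This maximum is at most $2$, so $r_j$ exists and is less than twice the maximum. Define
$$f_w(b)=\sum_{j\in J}w_j\sum_{\rho\ge r_j}g_{a_j,\rho}(b)=\sum_{j\in J}w_j\,\theta_{r_j}(\langle a_j,b\rangle).$$

*Accuracy.* Fix $x$ and write $I=I(x)$. All $|\xi_j|$ are at most $2$. If $j\in J\setminus I$, then $|\xi_j|\le r_j/4$ and so $\theta_{r_j}(\xi_j)=0$. Therefore
$$f_w(\Phi x)-\langle w,x\rangle=\sum_{j\in J\cap I}w_j(\theta_{r_j}(\xi_j)-\xi_j)+\sum_{j\in J\cap I}w_j(\xi_j-x_j)-\sum_{j\notin J}w_jx_j.$$
Since $\sum_{j\in I}|w_j|\le\sqrt{2k}$, the first sum has absolute value at most
$$\sum_{j\in J\cap I}\frac{|w_j|r_j}2\le\sqrt{2k}\Big(\frac{4\epsilon}{\sqrt k}+\frac1{\sqrt M}\Big)+\frac{2k}{\sqrt{kM}}\le6\epsilon+4\gamma.$$
The second is at most $\epsilon$ in absolute value, by Lemma 4.1. The third is at most $\|x\|_1/\sqrt M\le\gamma$. This proves (4).

*Cost.* Let $N_\rho=\sum_{j\in J:\,r_j\le\rho}\nu_S(a_j,\rho)$. We have $c_S(a,\rho)\le\sqrt{\lambda_\rho\nu_S(a,\rho)}+\lambda_\rho/\rho$. The Cauchy–Schwarz inequality in $j$ then gives
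$$c_S(f_w)\le\sum_\rho\sqrt{\lambda_\rho N_\rho}+\sum_{j\in J}|w_j|\sum_{\rho\ge r_j}\frac{\lambda_\rho}\rho.\tag{5}$$
For $\rho\le1/\sqrt k$ we have $\lambda_\rho\le\Lambda$. For larger $\rho$ we have $\lambda_\rho\le\Lambda+\log(k\rho^2)$, and summing over the dyadic scales yields
$$\sum_{\rho>1/\sqrt k}\lambda_\rho/\rho\le K\Lambda\sqrt k.\tag{6}$$
For $j\in J$, both $1/r_j$ and $\sqrt k$ are at most $\sqrt{kM}|w_j|$. Hence
$$\sum_{\rho\ge r_j}\lambda_\rho/\rho\le2\Lambda/r_j+K\Lambda\sqrt k\le K\Lambda\sqrt{kM}\,|w_j|.$$
So the second term of (5) is at most $K\Lambda\sqrt{kM}$.

For the first term, suppose that the pair $(i,j)$ is counted in $N_\rho$. Then $|\langle a_j,b_i\rangle|>r_j/4\ge\epsilon/\sqrt k$, so $j\in I(x_i)$. Each pair is counted at no more than four scales. The bounds on $|I(x_i)|$ and $\|\xi_{I(x_i)}\|$ in Lemma 4.1 now give
$$\sum_\rho N_\rho\le8kM,\qquad N_\rho\le64M/\rho^2.$$
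Also $N_\rho=0$ for $\rho<1/\sqrt M$. At most $2\Lambda$ scales lie in $[1/\sqrt M,1/\sqrt k]$, and by Cauchy–Schwarz they contribute at most $\sqrt\Lambda\sqrt{2\Lambda\cdot8kM}=4\Lambda\sqrt{kM}$. The larger scales contribute at most $8\sqrt M\sum_{\rho>1/\sqrt k}\lambda_\rho/\rho$, which is at most $K\Lambda\sqrt{kM}$ by (6). ∎

## 5 Linear Distortion is Achievable

It remains to show that networks of small cost generalize. The cost depends on the sample, so we will compare it with a cost defined on a double sample. We first need the perceptron cover of Zhang [14], and include its short proof.

**Lemma 5.1.** *Let $U$ be a list of $2M$ vectors of norm at most $\sqrt2$, and let $\rho$ be a scale. There is a set $\mathcal N_\rho$ with $\log|\mathcal N_\rho|\le512d_\rho$ such that every $a$ with $\|a\|\le\sqrt2$ has a representative $\bar a\in\mathcal N_\rho$ satisfying $|\langle a-\bar a,b\rangle|\le\rho/8$ for all $b\in U$.*

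**Proof:** Start from $\bar a=0$. While some $b\in U$ violates the inequality, add $\pm\rho b/16$ to $\bar a$, with the sign of $\langle a-\bar a,b\rangle$. Each step lowers $\|a-\bar a\|^2$ by at least $\rho^2/64-\rho^2/128=\rho^2/128$. So there are at most $t=256/\rho^2$ steps. The number of sums of at most $t$ vectors, chosen with repetition from $4M$, is at most
$$\binom{4M+t}t\le\big(e(1+4M/t)\big)^t\le e^{2t\lambda_\rho}.\qquad∎$$

The next lemma uses the cover only to locate the support of a unit. The values on that support are handled by contraction. Larsen and Schalburg [15] use a related combination of discretization and contraction for margin bounds.

We use the contraction principle in the following form [16, Theorem 4.12 and its proof]. Let $\sigma_i$ be independent uniform signs, let $T\subset\mathbb R^M$ be bounded, and let the functions $\phi_i$ be $L$-Lipschitz with $\phi_i(0)=0$. Then
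$$\mathbf E\sup_{t\in T}\sum_i\sigma_i\phi_i(t_i)\le L\,\mathbf E\sup_{t\in T}\sum_i\sigma_it_i.$$
With absolute values around both sums, the inequality holds with $2L$ in place of $L$.

**Lemma 5.2.** *Fix $Q>0$. With probability at least $1-\delta$, every network with $c_S(f)\le Q$ satisfies*
$$H([f])\le\hat H_S([f])+K\Big(\frac QM+\frac1{\sqrt M}\Big)\sqrt{\log(e/\delta)}.$$

**Proof:** Draw $M$ independent pairs of independent examples $(b_i,y_i),(b'_i,y'_i)$, and independent uniform signs $\sigma_i$. If $\sigma_i=1$, put the first example of pair $i$ in $S$ and the second in $S'$. Otherwise do the reverse. Then $S$ and $S'$ are independent samples. In Steps 1 to 3 we condition on the pairs, so that only the signs are random.

Let $U$ be the list of all $2M$ measurements, counted with multiplicity. Fix covers and representatives as in Lemma 5.1. A *cell* is a pair $(\rho,\bar a)$ with $\bar a\in\mathcal N_\rho$, and the unit $g_{a,\rho}$ belongs to the cell of its representative. Associate with the cell the set
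$$E=\{b\in U:\ 3\rho/8<|\langle\bar a,b\rangle|<17\rho/8\}.$$
Every unit $g_{a,\rho}$ of the cell satisfies
$$\{b\in U:g_{a,\rho}(b)\ne0\}\subseteq E\subseteq\{b\in U:\rho/4<|\langle a,b\rangle|<4\rho\}.\tag{7}$$
Give such a unit the cost $c_U=\sqrt{\lambda_\rho|E|}$, and extend $c_U$ to networks as before. This cost does not depend on the signs. Since $d_\rho\ge\rho^{-2}$, we have $d_\rho\ge1/4$ and $\sum_\rho e^{-d_\rho}\le2$.

*Step 1: comparing the costs.* The number of members of $E$ placed in $S$ has mean $|E|/2$. It is a constant plus a sum of at most $|E|$ independent Bernoulli variables. By Hoeffding's inequality, it is below $|E|/4$ with probability at most $e^{-|E|/8}$.

Take a union bound over the cells with $|E|\ge8(513d_\rho+\log(8/\delta))$. The total failure probability is at most $(\delta/8)\sum_\rho e^{-d_\rho}\le\delta/4$. Outside this event, (7) shows that every unit satisfies
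$$|E|\le4\nu_S(a,\rho)+8\big(513d_\rho+\log(8/\delta)\big).$$
Consequently every network with $c_S(f)\le Q$ belongs to
$$\mathcal F=\{f:c_U(f)\le Q'\},\qquad Q'=KQ\sqrt{\log(e/\delta)}.$$

*Step 2: single units.* For a cell with $E\ne\emptyset$, let $Z$ be the supremum of $|\sum_i\sigma_ig(b_i)|$ over its units. By (7), only indices with $b_i\in E$ contribute. Contraction gives
$$\mathbf EZ\le4\sqrt2\ \mathbf E\Big\|\sum_{i:\,b_i\in E}\sigma_ib_i\Big\|\le8\sqrt{|E|}.$$
The variable $Z$ depends on at most $|E|$ signs, and each changes it by at most $2\rho$. McDiarmid's inequality gives
$$\Pr\Big[Z>(8+s)\sqrt{\lambda_\rho|E|}\Big]\le e^{-s^2d_\rho/2}.$$
Let $W$ be the supremum of $Z/\sqrt{\lambda_\rho|E|}$ over these cells. For $s\ge46$,
$$\Pr[W>8+s]\le\sum_\rho e^{512d_\rho-s^2d_\rho/2}\le2e^{-s^2/16}.$$
Thus $\mathbf EW\le K$. Units with $E=\emptyset$ vanish on $U$, so
$$\mathbf E\sup_{f\in\mathcal F}\sum_i\sigma_if(b_i)\le Q'\,\mathbf EW\le KQ'.$$
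The same bound holds with $b_i'$ in place of $b_i$.

*Step 3: the loss.* Since $h(y[f])=1-y[f]$, we have
$$Y:=M\sup_{f\in\mathcal F}\big(\hat H_{S'}([f])-\hat H_S([f])\big)=\sup_{f\in\mathcal F}\sum_i\sigma_i\big(y_i[f(b_i)]-y_i'[f(b_i')]\big).$$
Split the supremum into two and apply contraction and Step 2. This gives $\mathbf EY\le KQ'$. One sign changes $Y$ by at most $4$, so $Y\le KQ'+\sqrt{8M\log(4/\delta)}$ except with probability $\delta/4$. Write this bound as $M\Delta$. Together with Step 1, we obtain
$$\Pr\big[\exists f:\ c_S(f)\le Q,\ \hat H_{S'}([f])-\hat H_S([f])>\Delta\big]\le\delta/2.\tag{8}$$

*Step 4: removing the second sample.* Suppose that $S$ admits a network with $c_S(f)\le Q$ and $H([f])-\hat H_S([f])>\Delta+2/\sqrt M$, and fix one. The loss lies in $[0,2]$. By Chebyshev's inequality, $\hat H_{S'}([f])\ge H([f])-2/\sqrt M$ with conditional probability at least $3/4$. By (8), such samples $S$ have probability at most $\delta$. ∎

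We can now prove the main theorem.

**Proof of Theorem 3.1:** We always have $H(\hat f)\le2$. So we may assume $5B\gamma\le1/4$ and $H(w_0)\le2$, since otherwise both claims are trivial. In particular $M\ge k$.

Let $f_0=Bf_{w_0/B}$, with the notation of Theorem 4.2, and let $\eta=B(7\epsilon+5\gamma)$. The network $f_0$ is feasible for (2), and $|f_0(\Phi x)-\langle w_0,x\rangle|\le\eta$ on $\mathcal X$. Hence
$$\hat H_S(\hat f)\le\hat H_S(f_0)+1/M\le\hat H_S(w_0)+\eta+1/M.\tag{9}$$
Apply Lemma 5.2 with $Q=2K_0B\Lambda\sqrt{kM}$, and apply Hoeffding's inequality to the loss of $w_0$, which lies in $[0,2B]$. With probability at least $1-\delta$,
$$H(\hat f)\le\hat H_S(\hat f)+KB\Lambda\gamma\sqrt{\log(e/\delta)},\qquad\hat H_S(w_0)\le H(w_0)+B\sqrt{\frac{2\log(2/\delta)}M}.\tag{10}$$
Combining (9) and (10) proves (3).

Now suppose $B\epsilon\le1/28$. Then $\eta\le1/2$, so $f_0/(1-\eta)$ is also feasible. The function $h$ is nonincreasing, and
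$$h\Big(\frac{t-\eta}{1-\eta}\Big)=\frac{h(t)}{1-\eta}\le(1+2\eta)h(t).$$
We may therefore replace (9) by $\hat H_S(\hat f)\le(1+2\eta)\hat H_S(w_0)+1/M$. Since $2\eta H(w_0)\le14B\epsilon H(w_0)+20B\gamma$, the second claim follows from (10). ∎

## 6 Optimality for Unknown Sparse Bases

A learner that knows both $A$ and $\Psi$ can, in principle, recover the data exactly. We now show that a learner that knows only $A$ cannot beat the rate $\Gamma$. This holds even for separable data, and for a matrix with the usual number of rows.

**Theorem 6.1.** *Let $k\ge64/\epsilon$ and $M\ge1$. There is an $m\times n$ matrix $A$, with $n$ polynomial in $k,M,1/\epsilon$ and $m\le K\epsilon^{-2}k\log n$, and a number $1\le B\le K/\Gamma(k,\epsilon,M)$, with the following property. For every learner, possibly randomized and depending on $A$ and $B$, there are $\Psi$, $\mathcal D$ and $w_0$ such that:*

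1. *$A\Psi$ is $(2k,\epsilon)$-RIP;*
2. *$\|w_0\|\le B$ and $H(w_0)=0$;*
3. *the learner's expected classification error after $M$ examples is at least $0.4$.*

*For every $k\ge2$, the same holds with $\epsilon+1/\sqrt M$ in place of $\Gamma$.*

The hinge loss dominates the classification error. So if a learner guarantees excess hinge loss at most $B\cdot F(k,\epsilon,M)$ with probability $0.9$, then $BF+0.1\ge0.4$, and hence $F\ge\Gamma/K$.

The proof hides the labels behind orthogonal measurements. A *configuration of norm $B$* consists of a square $(2k,\epsilon/4)$-RIP matrix $P$ of some order $n_0$, vectors $x_1,\dots,x_T$ that are $k$-sparse and lie in the unit ball, and a vector $w$ of norm $B$. We require that $T\ge10M$, that $\langle w,x_i\rangle=1$ for all $i$, and that the vectors $Px_i$ are pairwise orthogonal.

**Lemma 6.2.** *There are configurations with $n_0\le Kk(M+1/\epsilon)$ and*

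- *(a) $B^2=10M$;*
- *(b) $B\le30/\epsilon$, if $k\ge2$;*
- *(c) $B^2\le64/\epsilon+40M/k$, if $k\ge64/\epsilon$.*

**Proof:** (a) Take $T=10M$, $P=\mathrm{Id}$, $x_i=e_i$ and $w=\sum_ie_i$.

(b) Let $T=10M$ and $t=\epsilon/20$. Let $p_1,\dots,p_T$ be the normalized indicators of disjoint blocks of size $k-1$, and let $e_0$ be one further coordinate vector. Put
$$p=\sum_ip_i,\qquad P=\mathrm{Id}-te_0p^\top,\qquad x_i=\frac{p_i+te_0}{\sqrt2},\qquad w=\frac{\sqrt2}te_0.$$
Then $Px_i=p_i/\sqrt2$ and $\langle w,x_i\rangle=1$. A $2k$-sparse $x$ has $|\langle p,x\rangle|\le\sqrt{2k/(k-1)}\,\|x\|\le2\|x\|$. So the distortion of $P$ is at most $4t+4t^2\le\epsilon/4$.

(c) We use the graphs of a universal family of hash functions [17]. Choose powers of two $q\in[16/\epsilon,32/\epsilon)$ and $\kappa\in[k/2,k)$. Then $q\le\kappa$. Let $\mathbb F$ be the field with $\kappa$ elements, let $\mathbb V$ be an $\mathbb F_2$-vector space with $q$ elements, and let $\pi:\mathbb F\to\mathbb V$ be an $\mathbb F_2$-linear surjection.

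Index the coordinates by the disjoint union of $\mathbb F\times\mathbb V$ and $\mathbb F$. For $c\in\mathbb F$ and $d\in\mathbb V$, define
$$L_{c,d}=\{(s,\pi(cs)+d):s\in\mathbb F\},\qquad v_{c,d}=\kappa^{-1/2}\mathbf 1_{L_{c,d}}+q^{-1/2}e_c.$$
These $\kappa q$ vectors have $\kappa+1\le k$ nonzero entries and squared norm $1+1/q$.

Any two distinct ones have inner product exactly $1/q$. If $c\ne c'$, this is because the equation $\pi((c-c')s)=d'-d$ has $\kappa/q$ solutions. If $c=c'$ and $d\ne d'$, the graphs are disjoint and the coordinate $c$ contributes $1/q$.

Let $u$ be the normalized indicator of $\mathbb F\times\mathbb V$. Then $\langle u,v_{c,d}\rangle=q^{-1/2}$, so the projections of the vectors $v_{c,d}$ onto $u^\perp$ are pairwise orthogonal.

Take $r=\lceil10M/(\kappa q)\rceil$ copies of this construction on disjoint coordinates, with vectors $u_1,\dots,u_r$ in the role of $u$. Let the $x_i$ be all the vectors $v_{c,d}/\sqrt2$ from all the copies, and put
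$$P=\mathrm{Id}-\sum_ju_ju_j^\top,\qquad w=\sqrt{2q}\sum_ju_j.$$
A $2k$-sparse $x$ has $\sum_j\langle u_j,x\rangle^2\le\frac{2k}{\kappa q}\|x\|^2\le\frac\epsilon4\|x\|^2$, so $P$ is $(2k,\epsilon/4)$-RIP. Finally, $\langle w,x_i\rangle=1$ and $\|w\|^2=2qr\le64/\epsilon+40M/k$. ∎

We also need the standard subspace embedding property of Gaussian matrices [18]. Let $G$ have $m$ rows and independent $\mathcal N(0,1/m)$ entries, and fix $Z$ subspaces of dimension at most $s$. If
$$m\ge K\epsilon^{-2}(s+\log Z),\tag{11}$$
then, with probability at least $0.95$, $G$ preserves squared norms on all these subspaces to within a factor $1\pm\epsilon/4$.

**Proof of Theorem 6.1:** We have $\Gamma\le1/\sqrt M+\epsilon+\min\{\sqrt\epsilon,\sqrt{k/M}\}$. So one of the configurations in Lemma 6.2 has $B\le K/\Gamma$, and we fix it. For the last sentence of the theorem, use only (a) and (b). In all cases $B\ge\langle w,x_1\rangle=1$.

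*Hiding the labels.* For $\sigma\in\{-1,1\}^T$, choose an orthogonal matrix $U_\sigma$ with $U_\sigma Px_i=\sigma_iPx_i$ for all $i$, and put $P_\sigma=U_\sigma P$. Let $\mathcal D_\sigma$ be uniform on the pairs $(\sigma_ix_i,\sigma_i)$. Then $w$ has zero hinge loss under $\mathcal D_\sigma$. The measurement $P_\sigma(\sigma_ix_i)=Px_i$ does not depend on $\sigma$.

*Moving $\sigma$ into the basis.* Let $L^2=2n_0$. The Frobenius norm of $P_\sigma$ is at most $L$. Let $N$ be the least power of two for which $\zeta=\sqrt{2kn_0/N}$ satisfies $L\zeta\le\epsilon/24$. Split an orthogonal $N\times N$ matrix with entries $\pm N^{-1/2}$ into its first $n_0$ rows $V$ and its other rows $V'$. Put $n=n_0+N$ and
$$F_\sigma=\begin{pmatrix}P_\sigma&(L^2\mathrm{Id}-P_\sigma P_\sigma^\top)^{1/2}V\\0&V'\end{pmatrix}.$$
Then $F_\sigma F_\sigma^\top=\operatorname{diag}(L^2\mathrm{Id},\mathrm{Id})$ for every $\sigma$. Hence $F_\sigma=F\Psi_\sigma$ for one fixed matrix $F$ and orthogonal matrices $\Psi_\sigma$.

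Let $(x,x')$ be a $2k$-sparse unit vector. Then $\|Vx'\|\le\zeta$, $\|V'x'\|^2=\|x'\|^2-\|Vx'\|^2$ and $\|P_\sigma x\|\le2$. Therefore
$$\Big|\|F_\sigma(x,x')\|^2-\|P_\sigma x\|^2-\|x'\|^2\Big|\le4L\zeta+L^2\zeta^2+\zeta^2\le\epsilon/4.$$
So $F_\sigma$ is $(2k,\epsilon/2)$-RIP. Extend the vectors $x_i$ and $w$ to $\mathbb R^n$ by zeros.

*Compressing.* Apply (11) to the images under $F_\sigma$ of the $\binom n{2k}$ coordinate subspaces. With $m\le K\epsilon^{-2}k\log n$ rows, the matrix $GF_\sigma$ is $(2k,\epsilon)$-RIP with probability at least $0.95$, for each $\sigma$. By averaging, some fixed $G$ works for at least $95\%$ of all $\sigma$. Call these $\sigma$ good, and set $A=GF$.

*The error.* Draw $\sigma$ uniformly, and use the basis $\Psi_\sigma$ and the distribution $\mathcal D_\sigma$. The $i$th point has measurement $G(Px_i,0)$ and label $\sigma_i$. With probability at least $1-M/T\ge0.9$, the index of the test point does not occur in the sample. In that case its label is independent of the sample and of the test measurement. So the error, averaged over $\sigma$, is at least $0.45$. The $\sigma$ that are not good contribute at most $0.05$, and hence some good $\sigma$ has expected error at least $0.4$. ∎

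## 7 The Number of Measurements for the Linear SVM

Proposition 3.2 limits what the linear SVM can gain from a small distortion. It can instead gain from restricted isometry of higher order, which costs fewer measurements. The first step of the next proof is Maurey's sampling argument, in the manner of Oliveira's transfer principle [19]. The case $\ell=1$ recovers (1).

**Theorem 7.1.** *Let $\Phi$ be $(2\ell k,\epsilon)$-RIP for an integer $\ell\ge1$, and let $\|w_0\|\le B$. Let $\hat z$ minimize $\hat H_S(z)+\|z\|^2/(2C)$, where $C=B\sqrt{M/\log(e/\delta)}$. With probability at least $1-\delta$,*
$$H(\hat z)\le H(w_0)+B\sqrt{2\epsilon/\ell}+KB\sqrt{\log(e/\delta)/M}.$$

**Proof:** Write $v\in\operatorname{conv}\mathcal X$ as the mean of a random vector in $\mathcal X$. Let $X$ and $X'$ be independent averages of $\ell$ independent copies of this vector. Their supports together have at most $2\ell k$ elements, so
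$$\|v\|^2-\|\Phi v\|^2=\mathbf E\,X^\top(\mathrm{Id}-\Phi^\top\Phi)X'\le\epsilon\,\mathbf E\|X\|\|X'\|\le\epsilon(\|v\|^2+1/\ell).$$
Thus $\|v\|\le\sqrt2\|\Phi v\|+\sqrt{2\epsilon/\ell}$. By the minimax theorem,
$$\min_{\|z\|\le\sqrt2B}\ \max_{v\in\operatorname{conv}\mathcal X}\big(\langle w_0,v\rangle-\langle z,\Phi v\rangle\big)=\max_{v\in\operatorname{conv}\mathcal X}\big(\langle w_0,v\rangle-\sqrt2B\|\Phi v\|\big)\le B\sqrt{2\epsilon/\ell}.$$
Since $\mathcal X$ is symmetric, a minimizer $z_0$ satisfies $H(z_0)\le H(w_0)+B\sqrt{2\epsilon/\ell}$.

The theorem of Sridharan, Shalev-Shwartz and Srebro [20], for inputs of norm at most $\sqrt2$, states that with probability at least $1-\delta$,
$$H(\hat z)+\frac{\|\hat z\|^2}{2C}\le\min_z\Big\{H(z)+\frac{\|z\|^2}{2C}\Big\}+\frac{KC\log(e/\delta)}M.$$
Substitute $z=z_0$ and the value of $C$. ∎

To make the compression term at most $\eta\le1$, take $\epsilon=1/2$ and $\ell=\lceil B^2/\eta^2\rceil$. When $2\ell k\le n$, (11) shows that a Gaussian matrix with
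$$m=O\Big(\frac{kB^2}{\eta^2}\log\frac{en\eta^2}{kB^2}\Big)\tag{12}$$
rows works for all distributions simultaneously. The bound (1) requires $\epsilon$ of order $\eta^2/B^2$, for which (11) asks for order $k(B/\eta)^4\log(en/k)$ rows. The bound for sparse data in [3] also has the fourth power of $B$.

The count (12) is optimal, even if the measurements may be nonlinear. The proof adapts the packing argument for Gelfand widths in [21].

**Theorem 7.2.** *Let $B\ge1$ and $0<\eta\le1/6$, and suppose that $s=\lfloor kB^2/(16\eta^2)\rfloor\le n/8$. Let $\varphi:\mathcal X\to\mathbb R^m$ be any map such that*
$$\inf_z\mathbf E\,h(y\langle z,\varphi(x)\rangle)\le H(w)+\eta$$
*for all finitely supported $\mathcal D$ and all $\|w\|\le B$. Then $m\ge\frac s4\log\frac n{4s}$.*

**Proof:** Let $\mathcal X_0$ be the set of normalized indicators of $k$-element sets. Let $\mathcal V$ be the space of functions $\langle z,\varphi(\cdot)\rangle$ on $\mathcal X_0$, with the supremum norm. For a set $I$ of size $s$, put $w_I=4\eta k^{-1/2}\mathbf 1_I$ and $f_I=\langle w_I,\cdot\rangle$. Then $\|w_I\|\le B$, and $0\le f_I\le4\eta\le1$ on $\mathcal X_0$.

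Each $f_I$ is within distance $\eta$ of $\mathcal V$. Otherwise, duality gives a signed measure $\mu$ on $\mathcal X_0$ with $\|\mu\|_1=1$ that annihilates $\mathcal V$ and has $\mu(f_I)>\eta$. Draw $x$ from $|\mu|$ and label it by the sign of $\mu(x)$. Every $z$ then has loss at least $1$, while $H(w_I)=1-\mu(f_I)<1-\eta$. This contradicts the hypothesis.

There are at least $(n/(4s))^{s/2}$ sets of size $s$ whose pairwise intersections have fewer than $s/2$ elements [21]. Since $s\ge2k$, the difference $I\setminus I'$ of two of them contains a $k$-element set, so $\|f_I-f_{I'}\|_\infty=4\eta$. Their approximants in $\mathcal V$ are therefore $2\eta$-separated and have norm at most $5\eta$. Comparing volumes in $\mathcal V$ gives $(n/(4s))^{s/2}\le6^m$. ∎

## 8 Conclusion

Under restricted isometry of order $2k$ and with an unknown basis, the unavoidable cost of dimension-free learning in the measurement domain is of order $\epsilon$. The larger cost $\sqrt\epsilon$ is unavoidable for linear classifiers and, when $k\ge64/\epsilon$, for every learner with fewer than about $k/\epsilon$ examples. For the linear SVM we have also found the optimal number of measurements.

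Three questions remain open. The first is whether the factor $\log(1/\epsilon)$ between our bounds at intermediate sample sizes can be removed. The second is the optimal rate at those sample sizes when $k$ is much smaller than $1/\epsilon$. The third is whether the guarantee of Theorem 3.1 can be attained in polynomial time.
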